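\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title[Sketching overdetermined GAVE]{Sketching overdetermined generalized absolute value equations: How many equations must be kept?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An overdetermined linear system of full column rank can always be sketched to a square nonsingular one. We ask the corresponding question for generalized absolute value equations (GAVE) $Ax-B|x|=b$ in $n$ unknowns. If the left-hand side is injective, how many linear combinations of the equations are needed to keep it injective? We prove that the worst-case answer is exactly $\max\{n,2n-3\}$. The obstruction survives when the nonlinear term is very weak. Let $1/n\le\rho<1$, and consider the systems that stay injective when $B$ is multiplied by any positive factor below $1/\rho$. For these the worst case is $2n-\rho^{-1}$, up to logarithmic factors in the second term. As consequences, we obtain systems with a global error bound on which no sketching distribution gives the randomized iterative method of Xie, Qi and Han a linear rate, and we show that the natural necessary condition in Pinkus's problem of interpolating $k$ vectors by an $n\times n$ P-matrix is sufficient exactly when $k\le2$ or $k=n$.
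\end{abstract}
\maketitle

\section{Introduction}

Absolute value equations are a compact way of writing linear complementarity problems, and most of their theory concerns square systems. Xie, Qi and Han \cite{XQH} studied the generalized absolute value equation (GAVE)
\begin{equation}\label{GAVE}
Ax-B|x|=b,\qquad A,B\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
for arbitrary $m$ and $n$, with $|x|$ taken entrywise. They proved a global error bound for consistent systems in which $A+BD$ has full column rank for all diagonal $D$ with entries in $[-1,1]$. This hypothesis says precisely that $x\mapsto Ax-B|x|$ is injective, and we then call the pair $(A,B)$ \emph{injective}. They also introduced the iteration
\begin{equation}\label{RIM}
x^{k+1}=x^k-\alpha\frac{A^\top S_kS_k^\top(Ax^k-B|x^k|-b)}{\|S_k^\top A\|_2^2},
\end{equation}
which reads \eqref{GAVE} only through sketched systems
\begin{equation}\label{sketch}
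S^\top Ax-S^\top B|x|=S^\top b,\qquad S\in\R^{m\times q}.
\end{equation}

Together these two ingredients raise a basic question. Is an injective overdetermined GAVE just a uniquely solvable square GAVE with redundant equations added? More generally, define the \emph{sketch size} of an injective pair by
\[
q(A,B):=\min\{q:\ (S^\top A,S^\top B)\text{ is injective for some }S\in\R^{m\times q}\}.
\]
It is the least $q$ for which one matrix $S$, chosen with full knowledge of $A$ and $B$, makes \eqref{sketch} equivalent to \eqref{GAVE} for every consistent $b$. Linear algebra gives $n\le q(A,B)\le 2n$, and $q(A,0)=n$. We show that the worst case lies near the upper end of this range unless the nonlinear term has relative strength about $1/n$ or less.

\subsection{Our contribution}
We prove the following results.
\begin{itemize}
\item[1.] Every injective pair has $q(A,B)\le\max\{n,2n-3\}$, and this is sharp for every $n$. For $n\ge4$ we give an explicit injective system of $2n-3$ equations that cannot be compressed by even one row. All nearby systems share this property; see Theorems \ref{thm-upper} and \ref{thm-example}.
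\item[2.] We determine, up to logarithmic factors, how much can be saved when the nonlinear term has strength at most $\rho$. The worst-case sketch size first exceeds $n$ when $\rho$ is of order $1/n$. For $1/n\le\rho<1$, its distance from $2n$ lies between $c/(\rho\log n)$ and $C(\log n)^2/\rho$; see Theorems \ref{thm-threshold} and \ref{thm-tradeoff}.
\item[3.] Whenever $q(A,B)>n$, no sketching distribution and no stepsize give \eqref{RIM} a linear rate for all consistent $b$; see Theorem \ref{thm-RIM}. Our examples also decide, for all $k$ and $n$, whether sign non-reversal suffices for interpolation by P-matrices; see Theorem \ref{thm-P}.
\end{itemize}

\subsection{Related work}

\subsubsection{Solvability}
For $m=n$, Wu and Shen \cite{WS} showed that the rank condition above characterizes unique solvability for all $b$. Non-square systems are treated in \cite{XQH}, and underdetermined ones also in \cite{CLL}. For $m>n$, the uniqueness criterion of \cite{XQH} is that $\sigma_n(MA)>\|MB\|_2$ for some nonsingular $M$. Such systems always have $q(A,B)=n$, because $S^\top=(MA)^\dagger M$ gives $S^\top A=I$ and $\|S^\top B\|_2<1$. Our results show that the error bound of \cite{XQH}, in contrast, covers systems that no sketch reduces to the square theory.

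\subsubsection{Sketching and injectivity}
Sufficient conditions for linear convergence of \eqref{RIM} are given in \cite{XQH}, and for a variant with Polyak stepsizes in \cite{CZHX}. For injective ReLU networks on $\R^n$, Puthawala et al.\ \cite{PKLDH} showed that generic projections to dimension $2n+1$ preserve injectivity. For GAVE this does not improve on the trivial bound $2n$. We know of no earlier example with $q(A,B)>n$.

\subsubsection{Interpolation by P-matrices}
Pinkus \cite{Pinkus} posed the problem of deciding when $k$ given vectors can be sent to $k$ given images by a matrix from a prescribed class, with P-matrices as one of the classes. The sign non-reversal property \cite{FP,GN} gives a necessary condition, which is easily seen to suffice for $k=1$ and $k=n$. For monotone relations, the analogous extension is always possible by Minty's theory \cite{Minty}. We know of no earlier example in which it fails for P-matrices.

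\subsubsection{Probabilistic techniques}
Lemma \ref{lem-gauss} and Theorem \ref{thm-threshold}(i) are routine uses of semidefinite duality and Gaussian rounding, as in \cite{GW,NRT}, and we claim no novelty for them. The union bound over defining constraints in the proof of Theorem \ref{thm-tradeoff} is in the spirit of Clarkson and Shor \cite{CS}.

\subsection{Organization}
Section 2 turns sketching into an extension problem for subspaces. Section 3 states the bounds on the sketch size, and Section 4 applies them to randomized iterative methods. Section 5 contains a small example that can be checked by hand and the result on P-matrices. Section 6 lists what remains open. The longer proofs are in the appendix.

\section{Basic definitions and preliminaries}

\subsection{Basic definitions}
We write $[n]=\{1,\dots,n\}$. Vector inequalities are entrywise, and $\log$ is the natural logarithm. For $(u,v)\in\R^n\times\R^n=\R^{2n}$, we call $(u_i,v_i)$ its $i$-th \emph{block}. For $\theta>0$, let
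\[
\K(A,B):=\{(u,v):Au=Bv\},\qquad \C_\theta:=\{(u,v):|v|\le\theta|u|\}.
\]
Every subspace of codimension $m$ is $\K(A,B)$ for some pair with $m$ rows. A subspace \emph{avoids} $\C_\theta$ if it meets $\C_\theta$ only at zero.

We measure the strength of the nonlinear term by
\[
\varrho(A,B):=\inf\{\tau>0:\ (A,B/\tau)\text{ is injective}\}.
\]
If $A$ is square and nonsingular, this is Rump's sign-real spectral radius \cite{Rump} of $A^{-1}B$. For $0<\rho<1$, let $q_n(\rho)$ be the largest value of $q(A,B)$ over pairs with $n$ columns, any number of rows, and $\varrho(A,B)\le\rho$.

\subsection{Some useful lemmas}

\begin{lemma}\label{lem-inj}
The pair $(A,\theta B)$ is injective if and only if $\K(A,B)$ avoids $\C_\theta$.
\end{lemma}
\begin{proof}
It suffices to show that the vectors $(x-y,|x|-|y|)$ make up $\C_1$. They lie in $\C_1$ by the triangle inequality. Conversely, given $|v|\le|u|$, take $x_i=\operatorname{sign}(u_i)(|u_i|+v_i)/2$ and $y_i=-\operatorname{sign}(u_i)(|u_i|-v_i)/2$.
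\end{proof}

By compactness, $(A,B)$ is injective exactly when $\varrho(A,B)<1$. Moreover, if $\tau>\varrho(A,B)$, then
\begin{equation}\label{margin}
\text{every nonzero }(u,v)\in\K(A,B)\text{ has an index $i$ with }|u_i|<\tau|v_i|.
\end{equation}

\begin{lemma}\label{lem-ext}
Suppose that $\K=\K(A,B)$ avoids $\C_\theta$.
\begin{itemize}
\item[(i)] $q(A,\theta B)$ is the least codimension of a subspace $\K'\supseteq\K$ that avoids $\C_\theta$. In particular, $n\le q(A,\theta B)\le 2n-\dim\K$.
\item[(ii)] If a subspace $\Z$ satisfies $\Z\subseteq\K+\C_\theta$ and $\Z\cap\K=\{0\}$, then $q(A,\theta B)\ge\dim\Z$. In particular, $\K+\C_\theta=\R^{2n}$ implies $q(A,\theta B)=2n-\dim\K$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) As $S$ ranges over $\R^{m\times q}$, the kernel of $S^\top[A,\,-B]$ ranges over all subspaces of codimension at most $q$ that contain $\K$. Now apply Lemma \ref{lem-inj}. The lower bound holds because $\R^n\times\{0\}\subseteq\C_\theta$.

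(ii) Let $\K'$ be as in (i) and $z\in\K'\cap\Z$. Write $z=z'+z''$ with $z'\in\K$ and $z''\in\C_\theta$. Then $z''\in\K'$, so $z''=0$ and $z\in\K\cap\Z=\{0\}$.
\end{proof}

\begin{lemma}[\cite{DS}, Theorem II.13]\label{lem-DS}
If $\Xi\in\R^{p_1\times p_2}$ has independent standard Gaussian entries, then $\PP(\|\Xi\|_2>\sqrt{p_1}+\sqrt{p_2}+t)\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\section{The sketch size}

We first consider all injective pairs (Section \ref{sec-worst}), and then pairs with small $\varrho(A,B)$ (Section \ref{sec-weak}).

\subsection{Sketch size: the worst case}\label{sec-worst}

\begin{theorem}\label{thm-upper}
Every injective pair with $n$ columns satisfies $q(A,B)\le\max\{n,2n-3\}$.
\end{theorem}

The theorem rests on the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem-two}
If $(A,B)$ is injective and $\dim\K(A,B)\le2$, then $q(A,B)=n$.
\end{lemma}

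\begin{proof}[Proof of Theorem \ref{thm-upper}]
Use Lemma \ref{lem-two} if $\dim\K(A,B)\le2$, and Lemma \ref{lem-ext}(i) otherwise.
\end{proof}

For $n\le3$ a square sketch therefore always exists. For larger $n$ the bound is attained by a sparse system.

\begin{theorem}\label{thm-example}
Let $n\ge4$, $r=n-2$, $c_j=2j-1-r$, and $1-\frac1{2n}\le\lambda<1$. Let $(A,B)$ be the coefficient pair of the $2n-3$ equations
\begin{equation}\label{system}
\begin{aligned}
x_j+c_j|x_{n-1}|-|x_n|&=b_j, && j\in[r],\\
x_{n-1}-\lambda|x_j|&=b_{r+j}, && j\in[r],\\
x_n-r|x_{n-1}|&=b_{2r+1}.
\end{aligned}
\end{equation}
Then $(A,B)$ is injective and $q(A,B)=2n-3$. The same holds for every pair in a neighborhood of $(A,B)$.
\end{theorem}

\begin{remark}
{\bf (R1)} For any $S$ with fewer than $2n-3$ columns, there is thus a consistent $b$ for which the sketch of \eqref{system} has a spurious solution.

{\bf (R2)} It matters that one sketch serves all right-hand sides. For a single fixed $b$, the residuals $Ax-B|x|-b$ lie in $2^n$ subspaces of dimension at most $n+1$. Hence almost every $S$ with $n+1$ columns preserves that one solution set.
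\end{remark}

\subsection{Sketch size: weak nonlinearity}\label{sec-weak}
System \eqref{system} ceases to be injective at $\lambda=1$. One might hope that a comfortable margin, such as $\varrho(A,B)\le1/100$, restores the behavior of linear systems. No margin independent of $n$ does so.

\begin{theorem}\label{thm-threshold}
Let $0<\rho<1$.
\begin{itemize}
\item[(i)] If $\rho<\pi/(2n)$, then $q_n(\rho)=n$.
\item[(ii)] If $n\ge4$ and $\rho\ge4.4/(n-3)$, then there are $A,B\in\R^{(n+1)\times n}$ with $\varrho(A,B)\le\rho$ and $q(A,B)=n+1$.
\end{itemize}
\end{theorem}

The next theorem covers the whole range above this threshold.

\begin{theorem}\label{thm-tradeoff}
There is an absolute constant $c>0$ such that, for $1/n\le\rho<1$ and $d=\lceil\log_2n\rceil$,
\begin{equation}\label{tradeoff}
\frac{c}{\rho\log(2+n\rho)}\ \le\ 2n-q_n(\rho)\ \le\ 4d\left\lceil\frac1{2\rho}\log\Big(1+\frac{2d}{\rho}\Big)\right\rceil .
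\end{equation}
\end{theorem}

\begin{remark}
{\bf (R1)} The right-hand side of \eqref{tradeoff} is $O(\rho^{-1}\log^2n)$. For each fixed $\rho$, however small, $q_n(\rho)=2n-O(\log n\log\log n)$.

{\bf (R2)} The transition from $n$ to nearly $2n$ takes place at $\rho=n^{-1+o(1)}$. Indeed, $q_n(\rho_n)/n\to2$ if $n\rho_n/\log^2n\to\infty$, and only if $n\rho_n\to\infty$.
\end{remark}

\section{Randomized iterative methods}

Iteration \eqref{RIM} draws a new sketch at every step, so it is not obviously limited by $q(A,B)$. Its mean update, however, is a single square sketch of the residual. Consider more generally
\begin{equation}\label{general}
x^{k+1}=x^k-\alpha_k\Gamma_k(Ax^k-B|x^k|-b),
\end{equation}
where the $\alpha_k\ge0$ are deterministic and the $\Gamma_k\in\R^{n\times m}$ are independent, identically distributed and integrable. This includes \eqref{RIM} whenever the matrix $H=\E[SS^\top/\|S^\top A\|_2^2]$ of \cite{XQH} is finite.

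\begin{theorem}\label{thm-RIM}
Let $(A,B)$ be injective with $q(A,B)>n$. For every distribution of $\Gamma_k$ there is an open orthant $\mathcal O$ with the following property. If $x^*\in\mathcal O$ and $b=Ax^*-B|x^*|$, then, for all stepsizes and every $k$,
\[
\limsup_{x^0\to x^*}\frac{\E\|x^k-x^*\|_2}{\|x^0-x^*\|_2}\ge1 .
\]
In particular, no estimate $\E\|x^k-x^*\|_2^2\le C\gamma^k\|x^0-x^*\|_2^2$ with $\gamma<1$ holds near $x^*$.
\end{theorem}
\begin{proof}
Let $L=\E\Gamma_0$. The square pair $(LA,LB)$ is not injective. By Lemma \ref{lem-inj}, $\det L(A-BD)=0$ for some diagonal $D$ with entries in $[-1,1]$. This determinant is affine in each entry of $D$, so it is nonpositive for some $D$ with entries $\pm1$. For that $D$, there are $\nu\ge0$ and a real unit vector $w$ with $L(A-BD)w=-\nu w$.

Put $\mathcal O=\{x:Dx>0\}$ and $x^0=x^*+\varepsilon w$. For each realization of $\Gamma_0,\dots,\Gamma_{k-1}$ and all small $\varepsilon>0$, the first $k$ iterates stay in $\mathcal O$. Then $x^k-x^*=\varepsilon w^k$, where $w^0=w$ and $w^{j+1}=(I-\alpha_j\Gamma_j(A-BD))w^j$. Fatou's lemma and independence give
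\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\E\|x^k-x^*\|_2\ge\E\|w^k\|_2\ge\|\E w^k\|_2=\prod_{j<k}(1+\alpha_j\nu)\ge1.\qedhere
\]
\end{proof}

By Theorem \ref{thm-threshold}(ii), this failure occurs with one extra equation and $\varrho(A,B)=O(1/n)$. The theorem does not cover stepsizes or distributions that depend on the iterate, such as the stepsizes of \cite{CZHX}.

\section{Special cases: Examples}

\subsection{Five equations in four unknowns}\label{sec-small}
Take \eqref{system} with $n=4$ and $\lambda=1/2$:
\[
A=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&1&1\\0&0&-1&1\\ 1/2&0&0&0\\0&1/2&0&0\\0&0&2&0\end{bmatrix}.
\]
This pair is injective by Step 1 of Appendix \ref{app-example}. For $\epsilon,\delta\in\{\pm1\}$, let $D_{\epsilon,\delta}=\operatorname{diag}(\epsilon\delta,\epsilon\delta,\epsilon,\delta)$. Deleting row $1,\dots,5$ of $A-BD_{\epsilon,\delta}$ gives the minors
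\[
\epsilon/4,\quad-\epsilon/4,\quad\delta/2,\quad-\delta/2,\quad\epsilon\delta/2 .
\]
By the Cauchy--Binet formula, $\sum_{\epsilon,\delta}\det S^\top(A-BD_{\epsilon,\delta})=0$ for every $S\in\R^{5\times4}$. By continuity, $S^\top(A-BD)$ is singular for some diagonal $D$ with entries in $[-1,1]$. Hence $q(A,B)=5$. By Theorem \ref{thm-upper}, no example has fewer unknowns.

\subsection{Interpolation by P-matrices}
A P-matrix is a square matrix whose principal minors are all positive. By \cite{FP,GN}, $M$ is a P-matrix if and only if each $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$. Let $Z,W\in\R^{n\times k}$ with $\operatorname{rank}Z=k$. A necessary condition for the existence of a P-matrix $M$ with $MZ=W$ is therefore that
\begin{equation}\label{nonrev}
\text{every nonzero $t\in\R^k$ has an index $i$ with }(Zt)_i(Wt)_i>0.
\end{equation}

\begin{theorem}\label{thm-P}
Let $1\le k\le n$. Condition \eqref{nonrev} is sufficient for all $Z,W\in\R^{n\times k}$ if and only if $k\le2$ or $k=n$.
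\end{theorem}
\begin{proof}
Put $z=v-u$ and $w=v+u$, so that $z_iw_i=v_i^2-u_i^2$. Then \eqref{nonrev} says that the subspace $\{z=Zt,\ w=Wt\}$ has dimension $k$ and avoids $\C_1$. A subspace avoiding $\C_1$ has no nonzero vector with $z=0$. Hence the $n$-dimensional subspaces avoiding $\C_1$ are exactly the graphs $w=Mz$ of P-matrices. This settles $k=n$, and Lemmas \ref{lem-ext} and \ref{lem-two} settle $k\le2$.

For $3\le k<n$, take the system of Theorem \ref{thm-example} in $n-k+3\ge4$ unknowns. Its subspace $\K$ has dimension three, and Appendix \ref{app-example} shows that $\K+\C_1$ is the whole space. Append $k-3$ blocks $(0,v_i)$ with $v_i$ free. The resulting subspace has dimension $k$ and avoids $\C_1$, and its sum with $\C_1$ is $\R^{2n}$. By Lemma \ref{lem-ext}, no larger subspace avoids $\C_1$.
\end{proof}

For example, Section \ref{sec-small} shows that
\[
Z=\begin{bmatrix}2&-1&-1\\2&1&-1\\-1&1&0\\0&-2&1\end{bmatrix},\qquad
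W=\begin{bmatrix}2&1&1\\2&-1&1\\1&1&0\\0&2&1\end{bmatrix}
\]
satisfy \eqref{nonrev}, although no P-matrix maps $Z$ to $W$.

\section{Concluding remarks}
Injective overdetermined GAVE cannot in general be reduced to square ones. In the worst case $2n-3$ equations must be kept, and weakening the nonlinear term to strength $\rho$ saves only about $1/\rho$ of them. We have not closed the logarithmic gap in \eqref{tradeoff}; in particular, we do not know whether $2n-q_n(\rho)$ stays bounded for fixed $\rho$. The sharp constant in Theorem \ref{thm-threshold}, the sketch size of random injective pairs, and the complexity of computing $q(A,B)$ are also left open.

\appendix
\section{Proof of the main results}

\subsection{Proof of Lemma \ref{lem-two}}
Write $\K=\K(A,B)$, and let $\Pi$ be the projection onto the first $r$ blocks. It suffices to order the blocks and choose $r$ so that $\Pi$ is injective on $\K$ and $\Pi\K$ lies in an $r$-dimensional subspace $\mathcal L\subseteq\R^{2r}$ avoiding $\C_1$. Indeed, there is then a linear map $T$ on $\mathcal L$ with $T\Pi(u,v)=(u_{r+1},\dots,u_n)$ on $\K$. The subspace
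\[
\K'=\{(u,v):\ \Pi(u,v)\in\mathcal L,\ (u_{r+1},\dots,u_n)=T\Pi(u,v)\}
\]
contains $\K$ and has dimension $n$. A vector of $\K'\cap\C_1$ has $\Pi(u,v)=0$, hence $u=0$, hence $v=0$.

If $\dim\K=0$, take $r=0$. If $\dim\K=1$, take $r=1$, using a block on which $|v_i|>|u_i|$.

Let $\dim\K=2$. Regard $w_i=v_i+u_i$ and $z_i=v_i-u_i$ as linear forms on $\K\cong\R^2$. The sets $\{w_iz_i>0\}$ are proper open arcs, possibly empty, that cover the projective line. Take a minimal subcover, consisting of $r\ge2$ arcs. Each has a point belonging to no other arc of the subcover. Number these arcs $1,\dots,r$ in the cyclic order of those points. The segment between two consecutive points is covered by the two corresponding arcs, so these overlap inside it. Cutting at a point of each overlap divides the projective line into $r$ closed arcs, with the $i$-th contained in $\{w_iz_i>0\}$. In particular, $\Pi$ is injective on $\K$.

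Represent the cut points by unit vectors $e_1,\dots,e_r,e_{r+1}=-e_1$, ordered counterclockwise along a half circle. Put $f_i(t)=\det(e_i,t)$, so that $f_{r+1}=-f_1$. The forms $w_i$ and $z_i$ have one common sign $\epsilon_i$ at $e_i$ and $e_{i+1}$. Therefore
\[
w_i=\epsilon_i(a_if_i-b_if_{i+1}),\qquad z_i=\epsilon_i(a_i'f_i-b_i'f_{i+1}),\qquad i\in[r],
\]
with $a_i,b_i,a_i',b_i'>0$. Define $\mathcal L$ by the same formulas, now treating $f_1,\dots,f_r$ as free real variables and setting $f_{r+1}=-f_1$. Clearly $\Pi\K\subseteq\mathcal L$.

If $f\ne0$, some $i\in[r]$ has $f_i\ne0$ and $f_if_{i+1}\le0$. Otherwise a nonzero sign would propagate to $f_{r+1}$, so $f_1\ne0$, and then $f_{r+1}$ would have the sign of $f_1$. For such an $i$ we have $w_iz_i>0$. Thus $\mathcal L$ has dimension $r$ and avoids $\C_1$. \qed

\subsection{Proof of Theorem \ref{thm-example}}\label{app-example}
The subspace $\K=\K(A,B)$ is parametrized by $(h,s,y)\in\R^3$, with blocks
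\begin{equation}\label{blocks}
(y-c_js,\ h)\quad(j\in[r]),\qquad(\lambda h,\ s),\qquad(rs,\ y).
\end{equation}

\emph{Step 1: injectivity for every $0<\lambda<1$.} Suppose \eqref{blocks} lies in $\C_1$. Then $|y|\le r|s|$. The $c_j$ run from $1-r$ to $r-1$ in steps of two, so $|y-c_js|\le|s|$ for some $j$. Hence $|h|\le|s|\le\lambda|h|$, and $h=s=y=0$.

\emph{Step 2: for every $z\notin\K$, the coset $z+\K$ contains a vector with $|v|<|u|$.} After subtracting an element of $\K$, we may assume that $z$ has blocks
\begin{equation}\label{offset}
(-\gamma_j,\ \beta_j)\quad(j\in[r]),\qquad(0,0),\qquad(\gamma,0).
\end{equation}
Set $\gamma_0=-\gamma$, $\gamma_{r+1}=\gamma$, $\beta_0=\beta_{r+1}=0$, and
\[
\mu=\max_{0\le j\le r}\big(|\gamma_{j+1}-\gamma_j|+|\beta_j+\beta_{j+1}|\big).
\]
If $\mu=0$, then all $\beta_j$ vanish and $-\gamma=\gamma_1=\dots=\gamma_r=\gamma$, so $z=0$. Thus $\mu>0$. Let $\ell$ be a maximizing index. Multiplying $z$ by a nonzero scalar, we may assume $\mu=3$ and $\beta_\ell+\beta_{\ell+1}\le0$. For a suitable $\epsilon\in\{\pm1\}$, the numbers
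\[
g_j=\epsilon(\gamma_{j+1}-\gamma_j)-\beta_j-\beta_{j+1},\qquad0\le j\le r,
\]
then satisfy $g_\ell=3$ and $g_j\ge-3$. Also $|\beta_j|\le3\min\{j,r+1-j\}\le3(n-1)/2$.

Choose $h=3(n+1)/2$ and $s=\epsilon(h-1)$. Then $h+\beta_j\ge3$. Since $h<2n$, we also have $|s|<\lambda h$. For $j\in[r]$, let $[L_j,R_j]$ be the interval with center $c_j(h-1)+\epsilon\gamma_j$ and radius $h+\beta_j$. Put $L_{r+1}=-R_0=r(h-1)+\epsilon\gamma$. The sum of \eqref{blocks} and \eqref{offset} satisfies $|v|<|u|$ provided that $\epsilon y$ lies in $(R_0,L_{r+1})$ and in none of the intervals $[L_j,R_j]$. Direct calculation gives
\[
L_{j+1}-R_j=\begin{cases}g_j-1,&j\in\{0,r\},\\ g_j-2,&0<j<r.\end{cases}
\]
These gaps are at least $-5$, while $R_j-L_j\ge6$. Hence $R_0<\dots<R_r$ and $L_1<\dots<L_{r+1}$. Since $L_{\ell+1}-R_\ell\ge1$, any $y$ with $R_\ell<\epsilon y<L_{\ell+1}$ works.

\emph{Step 3: conclusion.} Step 2 gives $\K+\C_1=\R^{2n}$, so $q(A,B)=2n-3$ by Lemma \ref{lem-ext}. It also shows that each unit vector $\xi\in\R^{2n-3}$ equals $Au-Bv$ for some $(u,v)$ with $|v|<|u|$. The matrix $[A,\,-B]$ has full row rank, so such a representation persists under small changes of $(A,B,\xi)$. By compactness of the sphere, one neighborhood of $(A,B)$ works for all $\xi$. Thus $\K+\C_1=\R^{2n}$ for all nearby pairs. Full row rank and avoidance of the closed cone $\C_1$ are also open conditions, which proves the last assertion. \qed

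\subsection{Proof of Theorem \ref{thm-threshold}}
Part (i) uses the following lemma, which is needed again in Appendix \ref{app-left}.

\begin{lemma}\label{lem-gauss}
Let $(A,B)$ be injective with $q(A,B)>n$. Then there is a centered Gaussian vector $(U,V)$ in $\K(A,B)$, not identically zero, with $\E V_i^2\le\E U_i^2$ for all $i$.
\end{lemma}
\begin{proof}
The subspace $\K=\K(A,B)$ is nonzero by Lemma \ref{lem-two}. As the covariance ranges over the positive semidefinite operators on $\K$ of trace one, the vectors $(\E V_i^2-\E U_i^2)_i$ form a compact convex set. Suppose this set misses the nonpositive orthant. Strict separation and a small perturbation give weights $\delta_i>0$ with $\sum_i\delta_i(v_i^2-u_i^2)>0$ on $\K\setminus\{0\}$. Thus $v\mapsto u$ is a linear map on a subspace of $\R^n$, of norm less than one in the weighted Euclidean norm. Composing it with the weighted orthogonal projection extends it to a map $T$ on $\R^n$ of the same norm. The graph $\{(Tv,v)\}$ contains $\K$ and avoids $\C_1$, so $q(A,B)=n$, a contradiction.
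\end{proof}

For part (ii) we trade additional unknowns for a weaker nonlinearity. Call a subspace \emph{admissible} if it avoids $\C_\theta$ for all $\theta<1$. By Lemma \ref{lem-inj},
\begin{equation}\label{adm}
\K(A,B)\text{ admissible}\quad\Longrightarrow\quad\varrho(A,\rho B)\le\rho .
\end{equation}
To \emph{subdivide} block $i$ of a subspace into $N$ blocks is to replace $(u_i,v_i)$ by
\[
\Big(\frac{f_l+f_{l-1}}2,\ \frac{f_l-f_{l-1}}2\Big),\quad l\in[N],\qquad\text{where }f_0=u_i-v_i,\quad f_N=u_i+v_i,
\]
and $f_1,\dots,f_{N-1}$ are new free parameters. This increases both the dimension and the number of blocks by $N-1$.

\begin{lemma}\label{lem-sub}
Let $0<\rho<1$ and $0<\theta\le\tanh(N\rho)$. Let $\widetilde\K$ be obtained from $\K\subseteq\R^{2n}$ by subdividing some of its blocks into $N$ blocks each.
\begin{itemize}
\item[(i)] If $\K$ is admissible, so is $\widetilde\K$.
\item[(ii)] If a subdivided block has $|v_i|\le\theta|u_i|$, its free parameters can be chosen so that all $N$ new blocks satisfy $|v|\le\rho|u|$.
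\item[(iii)] If all blocks are subdivided and $\K+\C_\theta=\R^{2n}$, then $\widetilde\K+\C_\rho=\R^{2nN}$.
\end{itemize}
\end{lemma}
\begin{proof}
For scalars $u,v$ and $a>0$,
\begin{equation}\label{tanh}
|v|\le|u|\tanh a\quad\Longleftrightarrow\quad u+v=e^{2t}(u-v)\text{ for some }|t|\le a .
\end{equation}

(i) Take a vector of $\widetilde\K\cap\C_{\tanh a}$. By \eqref{tanh}, the underlying vector of $\K$ lies in $\C_{\tanh(Na)}$, so it is zero. Then $f_0=0$ in each subdivided block, and \eqref{tanh} forces every $f_l$ to vanish.

For the other parts write $\rho=\tanh a$. Since $a\ge\rho$, we have $\theta\le\tanh(Na)$.

(ii) Here $f_N=e^{2t}f_0$ with $|t|\le Na$. Take $f_l=e^{2tl/N}f_0$.

(iii) Fix $z\in\R^{2nN}$. We seek a vector of $\widetilde\K$ whose sum with $z$ lies in $\C_\rho$. On the blocks that replace block $i$, this requirement reads
\[
f_l+\beta_l=e^{2t_l}(f_{l-1}+\gamma_l),\qquad|t_l|\le a,\quad l\in[N],
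\]
with $\beta_l,\gamma_l$ determined by $z$. Taking all $t_l=t$ and eliminating the free parameters leaves one equation $f_N=e^{2Nt}f_0+\psi(t)$, with $\psi$ continuous. The lines obtained for $t=\pm a$ have different slopes, so they meet at a point $(f_0^*,f_N^*)$ depending only on $z$ and $i$. Suppose that
\begin{equation}\label{wedge}
f_N-f_N^*=e^{2t'}(f_0-f_0^*)\quad\text{for some }|t'|\le Na .
\end{equation}
Then $f_N$ lies between the values of the two lines at $f_0$, and the intermediate value theorem supplies a suitable $t\in[-a,a]$. By \eqref{tanh}, the conditions \eqref{wedge} for all $i$ describe a translate of $\C_{\tanh(Na)}$ in $\R^{2n}$. By hypothesis, $\K$ meets every such translate.
\end{proof}

\begin{lemma}\label{lem-base}
Let $\K_0\subset\R^8$ be the subspace \eqref{blocks} with $n=4$ and $\lambda=1$, and let $\theta=2^{-1/3}$. Then $\K_0$ is admissible and $\K_0+\C_\theta=\R^8$.
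\end{lemma}
\begin{proof}
As in Step 1 above, a vector of $\K_0\cap\C_{\theta'}$ with $\theta'<1$ has $|h|\le|s|\le\theta'|h|$ and is zero.

Now take $z$ as in \eqref{offset}. We seek $(h,s,y)$ and $d\in[-\theta,\theta]^4$ with
\[
h+\beta_1=d_1(y+s-\gamma_1),\quad h+\beta_2=d_2(y-s-\gamma_2),\quad s=d_3h,\quad y=d_4(2s+\gamma).
\]
Eliminating $s$ and $y$ leaves $a_jh=\eta_j$ for $j=1,2$, where
\[
a_1=1-d_1d_3(2d_4+1),\quad a_2=1-d_2d_3(2d_4-1),\quad\eta_j=d_j(d_4\gamma-\gamma_j)-\beta_j .
\]
One of $|2d_4\pm1|$ is at most one, so $(a_1,a_2)\ne0$. It therefore suffices to find a zero of $\Delta(d)=a_1\eta_2-a_2\eta_1$. At $d=\theta(\epsilon\delta,\epsilon\delta,\epsilon,\delta)$ with $\epsilon,\delta\in\{\pm1\}$, we have $a_2=-a_1=\theta^2\delta$, and
\[
\Delta=\theta^2\delta(\beta_1+\beta_2)-\theta^3\epsilon(2\theta\delta\gamma-\gamma_1-\gamma_2).
\]
These four values sum to zero. By continuity, $\Delta$ vanishes somewhere in the cube.
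\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}]
(i) Suppose $\varrho(A,B)\le\rho$ and $q(A,B)>n$. Choose $\tau$ with $\rho<\tau<\min\{1,\pi/(2n)\}$, and take $(U,V)$ from Lemma \ref{lem-gauss}. The event $|U_i|<\tau|V_i|$ says that $U_i+\tau V_i$ and $U_i-\tau V_i$ have opposite signs. It has probability zero if $\E U_i^2=0$. Otherwise its probability is $\vartheta_i/\pi$, where $\cos\vartheta_i$ is the correlation of these two variables. By the arithmetic--geometric mean inequality,
\[
\cos\vartheta_i\ge\frac{\E U_i^2-\tau^2\E V_i^2}{\E U_i^2+\tau^2\E V_i^2}\ge\frac{1-\tau^2}{1+\tau^2}=\cos(2\arctan\tau).
\]
Each of the $n$ events thus has probability at most $2\tau/\pi<1/n$. Since $(U,V)\ne0$ almost surely, this contradicts \eqref{margin}.

(ii) Let $N=\lfloor n/4\rfloor$. Then $N\rho\ge1.1>\log3$, so $\tanh(N\rho)>4/5>2^{-1/3}$. Subdivide every block of $\K_0$ into $N$ blocks, and append $n-4N$ blocks $(0,v_i)$ with $v_i$ free. By Lemmas \ref{lem-sub} and \ref{lem-base}, the result is an admissible subspace $\K$ of dimension $n-1$ with $\K+\C_\rho=\R^{2n}$. Write $\K=\K(A,B)$ with $n+1$ rows. By \eqref{adm} and Lemma \ref{lem-ext}, the pair $(A,\rho B)$ has the required properties.
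\end{proof}

\subsection{Proof of the right-hand inequality in Theorem \ref{thm-tradeoff}}
We use a few blocks to force a vector $y$ close to a vertex of a cube, and many further blocks to exclude the vertices. Only the first group needs subdividing. Set
\[
\kappa=1+\frac\rho d,\qquad N=\left\lceil\frac1{2\rho}\log\Big(1+\frac{2d}\rho\Big)\right\rceil,\qquad p=n-2dN .
\]
Then $\tanh(N\rho)\ge1/\kappa$. We must show that $q_n(\rho)\ge2p$, so we may assume $p\ge1$.

Since $p\le2^d$, repeated halving partitions $\{\pm1\}^d$ into exactly $p$ subcubes. Encode each subcube by a vector $\sigma\in\{0,\pm1\}^d$ that lists its fixed coordinates and is zero elsewhere. Put
\[
\psi_\sigma(y,h)=\sum_{l=1}^d(|\sigma_l|h-\sigma_ly_l),\qquad y\in\R^d,\ h\in\R .
\]
For a vertex $s$, the value $\psi_\sigma(s,1)$ is zero if $s$ belongs to the subcube $\sigma$, and is at least two otherwise. Let $\K$ be the subspace parametrized by $(y,h)$ with the $2d+p$ blocks
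\[
(\kappa h,\ y_l),\quad(\kappa y_l,\ h)\quad(l\in[d]),\qquad(\psi_\sigma(y,h)/\rho,\ h)\quad(\text{one for each }\sigma).
\]

This subspace is admissible. Indeed, take a vector of $\K\cap\C_\theta$ with $\theta<1$. If $h=0$, then $y=0$. Otherwise scale to $h=1$. The first $2d$ blocks give $\big||y_l|-1\big|\le\rho/d$. For the subcube $\sigma$ containing $\operatorname{sign}(y)$ we get $|\psi_\sigma(y,1)|\le\rho$. Its block then gives $1\le\theta$, which is false.

Subdivide each of the first $2d$ blocks into $N$ blocks. This yields an admissible subspace $\widetilde\K=\K(A,B)$ with $n$ blocks. Let $\Z$ be the $2p$-dimensional space of vectors supported on the last $p$ blocks. The first $2dN$ blocks determine $(y,h)$, so $\Z\cap\widetilde\K=\{0\}$.

Let $z\in\Z$ have blocks $(\gamma_\sigma,\beta_\sigma)$. Let $\mu=\max_\sigma(|\beta_\sigma|+\rho|\gamma_\sigma|)$, attained at $\sigma^*$. Choose $h$ with $|h|=\mu$ and $h\beta_{\sigma^*}\le0$, and put $y=hs$ for a vertex $s$ of $\sigma^*$. The first $2d$ blocks of $\K$ have $|v|=|u|/\kappa$. By Lemma \ref{lem-sub}(ii), their subdivisions can be made to satisfy $|v|\le\rho|u|$. After adding $z$, the block $\sigma^*$ satisfies
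\[
|h+\beta_{\sigma^*}|=\mu-|\beta_{\sigma^*}|=\rho|\gamma_{\sigma^*}|=\rho\,\big|\psi_{\sigma^*}(y,h)/\rho+\gamma_{\sigma^*}\big|,
\]
and every other block $\sigma$ satisfies
\[
|h+\beta_\sigma|\le\mu+|\beta_\sigma|\le2\mu-\rho|\gamma_\sigma|\le\rho\,\big|\psi_\sigma(y,h)/\rho+\gamma_\sigma\big| .
\]
Hence $\Z\subseteq\widetilde\K+\C_\rho$. By \eqref{adm} and Lemma \ref{lem-ext}(ii), $q_n(\rho)\ge q(A,\rho B)\ge2p$. \qed

\subsection{Proof of the left-hand inequality in Theorem \ref{thm-tradeoff}}\label{app-left}
We enlarge $\K(A,B)$ by random directions, scaled according to Lemma \ref{lem-gauss}. The following estimate for a single block converts \eqref{margin} into an exponentially small failure probability.

\begin{lemma}\label{lem-one}
There is an absolute constant $C_0\ge1$ with the following property. Let $U,V$ be centered jointly Gaussian scalars with $\E V^2\le\E U^2=1$, and let $G$ be standard Gaussian. For $u,v\in\R$ and $0<\tau\le1/28$, put
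\[
P=\PP(|u+U|<\tau|v+V|),\qquad Q=\PP(|v+2G|\le|u|).
\]
Then
\begin{itemize}
\item[(i)] $P\le C_0\tau(1+|\beta|)$ for every $\beta$ with $|v+\beta|\le|u|$;
\item[(ii)] $Q\le\exp(-P/(C_0\tau))$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $V=\kappa U+W$, where $|\kappa|\le1$ and $W$ is a centered Gaussian of variance at most one, independent of $U$. Put $Y=v-\kappa u+W$. Then $v+V=\kappa(u+U)+Y$, so
\[
P\le\PP(|u+U|\le2\tau|Y|),\qquad\text{with $Y$ independent of $U$}.
\]

Suppose first that $|v|>2|u|$. Bounding the density of $U$ gives $P\le4\tau\E|Y|/\sqrt{2\pi}\le3\tau(1+|v|)$. Part (i) follows because $|\beta|\ge|v|/2$. Also $Q\le\PP(G\ge|v|/4)\le\frac12e^{-v^2/32}$. Part (ii) follows because $1+|v|$ is at most a constant multiple of $\log2+v^2/32$.

Suppose next that $|v|\le2|u|$, so that $|Y|\le3|u|+|W|$. The density of $u+U$ at $x$ is at most $\exp(-u^2/2+|ux|)$. For $|x|\le2\tau|Y|$ we have $|ux|\le7\tau u^2+\tau W^2\le u^2/4+W^2/28$. Therefore
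\[
P\le4\tau e^{-u^2/4}\,\E\big[(3|u|+|W|)e^{W^2/28}\big]\le C_1\tau(1+|u|)e^{-u^2/4}
\]
for an absolute constant $C_1$. Among intervals of a given length, the centered one has the largest Gaussian measure. Hence $1-Q\ge\PP(|G|>|u|/2)\ge c_1e^{-u^2/8}/(1+|u|)$ for an absolute constant $c_1>0$. Since $(1+|u|)^2e^{-u^2/8}$ is bounded, $P\le C_0\tau(1-Q)$. This implies both parts.
\end{proof}

\begin{proof}[Proof of the inequality]
Let $\varrho(A,B)\le\rho$ and $\K=\K(A,B)$. Theorem \ref{thm-upper} gives $2n-q(A,B)\ge1$, which suffices for $\rho>1/56$ once $c\le1/56$. Assume $\rho\le1/56$, and put
\[
\tau=2\rho,\qquad\ell=\log(2+n\rho)>1,\qquad p_0=\frac{c_0}{\tau\ell},\qquad p=\lfloor p_0\rfloor .
\]
Here $c_0\in(0,1)$ is an absolute constant so small that
\begin{equation}\label{c0}
C_0(5c_0+2\sqrt{c_0})\le\frac12,\qquad c_0\Big(2+\log\frac{8e}{c_0}\Big)<\frac1{2C_0}.
\end{equation}
Note that $p_0\le n$. It suffices to find a subspace of dimension at least $p$ that contains $\K$ and avoids $\C_1$, since then $2n-q(A,B)\ge\max\{1,p\}\ge p_0/2$. We may therefore assume that $k:=\dim\K<p$ and $q(A,B)>n$.

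\emph{Step 1: the random extension.} Take $(U,V)$ from Lemma \ref{lem-gauss}. Multiplying a block by a positive number preserves every $\C_\theta$, so we may assume $\omega_i:=\E U_i^2\in\{0,1\}$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^{p-k}$. Define
\[
\Phi:\K\times\R^{p-k}\to\R^{2n},\qquad\Phi(u,v,\zeta)=(u,v+\beta),\qquad\beta_i=2\omega_i\langle\xi_i,\zeta\rangle .
\]
Call a nonzero point \emph{bad} if $\Phi$ maps it into $\C_1$. Every bad point has $\zeta\ne0$. If there is no bad point, then $\Phi$ is injective and its range is the subspace we want.

\emph{Step 2: finitely many candidates.} The set $\Phi^{-1}(\C_1)$ is symmetric about zero. It is a union of polyhedral cones, each given by prescribing weak signs for the $2n$ linear forms $u_i\pm(v_i+\beta_i)$. If one of these cones is nonzero, it has an extreme ray or a nonzero lineality space. In either case there is a set $J$ of fewer than $p$ of the forms such that every nonzero point of their common kernel is bad.

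For each set $J$ of fewer than $p$ forms, let $\I\subseteq[n]$ be the set of blocks involved, and let $\Xi$ be the matrix with rows $\xi_i$, $i\in\I$. Choose a nonzero point $(u,v,\zeta)$ of the common kernel as a measurable function of $\Xi$, normalized so that $\|\zeta\|_2\in\{0,1\}$. If a bad point exists, then one of these candidates is bad.

\emph{Step 3: one candidate.} Fix $J$. By Lemma \ref{lem-DS}, $\|\Xi\|_2\le2\sqrt p+\tau^{-1/2}$ except with probability $e^{-1/(2\tau)}$. Condition on such a $\Xi$; this fixes the candidate. It can be bad only if $\|\zeta\|_2=1$ and $|v_i+\beta_i|\le|u_i|$ holds for all $i\in\I$ and all $i$ with $\omega_i=0$. These conditions are determined by $\Xi$, and we assume that they hold.

Let $P_i=\PP(|u_i+U_i|<\tau|v_i+V_i|)$, the probability being over $(U,V)$ alone. The vector $(u+U,v+V)$ lies in $\K$ and is almost surely nonzero. Thus \eqref{margin} gives $\sum_iP_i\ge1$. If $\omega_i=0$, then $U_i=V_i=0$ and $|v_i|\le|u_i|$, so $P_i=0$. By Lemma \ref{lem-one}(i), the bound $\tau p\le c_0$, and \eqref{c0},
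\[
\sum_{i\in\I}P_i\le C_0\tau\big(p+2\sqrt p\,\|\Xi\|_2\big)\le C_0\big(5\tau p+2\sqrt{\tau p}\big)\le\frac12 .
\]
The indices $i\notin\I$ with $\omega_i=1$ therefore have $\sum P_i\ge1/2$. For these indices, the variables $\beta_i/2$ are conditionally independent standard Gaussians. By Lemma \ref{lem-one}(ii), the conditional probability that $|v_i+\beta_i|\le|u_i|$ for all of them is at most $e^{-1/(2C_0\tau)}$. Altogether, the candidate is bad with probability at most $2e^{-1/(2C_0\tau)}$.

\emph{Step 4: the union bound.} There are at most $(2en/p)^p$ sets $J$. A bad point therefore exists with probability at most $(4en/p)^pe^{-1/(2C_0\tau)}$. The function $x\log(4en/x)$ increases on $(0,n]$. Using $\log(n\rho)\le\ell$, $\log\ell\le\ell$, and \eqref{c0}, we obtain
\[
p\log\frac{4en}p\le\frac{c_0}{\tau\ell}\log\frac{8en\rho\ell}{c_0}\le\frac{c_0}\tau\Big(2+\log\frac{8e}{c_0}\Big)<\frac1{2C_0\tau}.
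\]
The probability is thus less than one, and some choice of $\xi_1,\dots,\xi_n$ has no bad point.
\end{proof}

\end{document}
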